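# Optimization and generalization of smoothed two-layer ReLU³ physics-informed networks beyond the lazy regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent (SGD) for two-layer ReLU³ physics-informed neural networks (PINNs) whose initialization is so small that the network cannot be linearized around it. Zeng and Gu (2025) proposed this regime as one in which the width need not grow with the number of samples. We show that their network, whose biases are frozen, cannot approximate a certain polynomial solution in this regime, whatever its weights. We then prove global convergence for a network that trains its biases, receives $|x|^2$ as an extra input, and is smoothed by a narrow Gaussian. For every Hölder source and every $\epsilon>0$, SGD brings the training loss, the expected loss and the squared $H^2$ error below $O(\epsilon)$. In fixed dimension, the required width and number of iterations are polynomial in $1/\epsilon$ and independent of the sample size. We assume neither boundedness nor convergence of the iterates, and no noise is added to the weights.

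## 1. Introduction

Physics-informed neural networks solve a partial differential equation (PDE) by minimizing its residual over a class of networks (Raissi et al., 2019). The minimization is nonconvex. A basic theoretical question is why gradient methods succeed at it, and how many neurons they need.

The first answers required the width $m$ to grow polynomially with the number $N$ of samples (Luo and Yang, 2020; Gao et al., 2023). Nießen and Müller (2025) removed this requirement by projecting each neuron onto a ball of radius $O(m^{-1/2})$ around its initial value. Jiang et al. (2023) and Riedl et al. (2026) proved convergence in the infinite-width limit. All these results belong to the lazy regime (Chizat et al., 2019), where the network stays close to its linearization.

Zeng and Gu (2025) considered ReLU³ networks with outer weights of size $m^{-\alpha}$ and hidden parameters of size $m^{-\beta}$, where $\alpha+3\beta>1$. Their main example is $(\alpha,\beta)=(0,1/2)$. Assuming bounded iterates, they sought a width that depends only on the accuracy and the equation. This regime is not lazy. The initial neurons have total size $m^{1-\alpha-3\beta}\to0$, so some of them must grow by a power of $m$. It lies beyond the mean-field scaling $\alpha+3\beta=1$, in the region that Luo et al. (2021) call condensed. The linearization argument of Zeng and Gu therefore does not reach small errors for a fixed source (Remark 2.1).

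Outside the lazy regime, global convergence is poorly understood even for regression. Chizat and Bach (2018) proved that an infinite-width gradient flow reaches a global minimum *if it converges*. The extension by Petit et al. (2026) keeps this hypothesis, and neither result gives a rate. Chizat et al. (2026) obtain rates for ReLU networks started near the optimum, and Glasgow and Bruna (2026) transfer a given infinite-width rate to finite width. Unconditional results use noise on the weights (Mei et al., 2018; Wang et al., 2024), linearly independent inputs (Chen et al., 2022), or a much smaller step for the directions of the neurons than for their sizes (Chizat, 2022).

The difficulty is that training can remove all neurons from a direction that is needed later. We show that *nearly inactive* neurons prevent this. They wait for a long time, and are then released where the residual has persisted.

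### 1.1 Our contributions

First, we show that the model of Zeng and Gu has to be changed. If $\alpha+3\beta>1$ and the biases are frozen, the residual for an explicit polynomial source stays bounded away from zero as $m\to\infty$, for all weights and in every dimension (Proposition 2.1).

Second, we prove global convergence with their activation, boundary ansatz, frozen outer weights and uniform initialization (Theorem 3.6). The theorem covers $\alpha=0$ and $1/3\le\beta<(d+2)/(d+4)$, which includes the mean-field scaling and the choice $(0,1/2)$. We make four changes:

- The biases are trained.
- The network receives $|x|^2$ as an extra input.
- It is smoothed by a Gaussian, as in randomized-smoothing PINNs (He et al., 2023; Hu et al., 2023). The variance may tend to zero as a power of $m$.
- A penalty on neurons of norm above a fixed constant replaces the boundedness assumption. It has no effect on a run that stays below that constant.

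For every training set, the excess loss is at most $m^{-c}$ after polynomially many steps, with an explicit $c>0$. The theorem also covers other linear second-order equations and boundary penalties. We know of no earlier guarantee outside the lazy regime that gives polynomial, sample-independent width for general sources without noise on the weights or a hypothesis on the trajectory.

Third, we bound the expected loss and the $H^2$ error (Theorem 4.2). The required number of samples grows only polylogarithmically with the width.

The final escape argument (Lemma 3.5) is a quantitative form of the one in Chizat and Bach (2018). The distinction between dormant and active neurons is also used by Kunin et al. (2025). The new step is Theorem 3.4, which finds a useful neuron at late times however the rest of the network has moved.

### 1.2 Organization of the paper

Section 2 describes the model, the algorithm and the auxiliary results. Section 3 contains the optimization analysis, and Section 4 the generalization analysis. Section 5 states the limitations. Technical proofs are in Appendix A.

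## 2. Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm of a real or complex vector, $\|\cdot\|_F$ for the Frobenius norm, and $\Gamma$ for the closed unit ball of $\mathbb R^d$. For a training set $X=\{x_1,\dots,x_N\}\subset\Gamma$, put
$$\langle g,h\rangle_X=\frac1N\sum_{j=1}^Ng(x_j)h(x_j),\qquad \|g\|_X^2=\langle g,g\rangle_X.$$

Constants $C$, and the threshold implicit in "for large $m$", may depend on $d$, on $\sup|f|$, on the parameters $\beta,\rho$ below, and on the bound for the coefficients in (2.3). Constants $C_f$ and $O(\cdot)$ may also depend on the Hölder norm and exponent of $f$. None depends on $m$, $N$, $X$, $\epsilon$ or the smoothing scale $s$.

### 2.2 Problem and PINN model

Our model problem is
$$\Delta u=f\ \text{ in }\Gamma,\qquad u=0\ \text{ on }\partial\Gamma.\tag{2.1}$$
Let $\chi(x)=|x|^2-1$ and $\sigma(t)=\max(t,0)^3$. Zeng and Gu use $\phi=\chi\sum_ia_i\sigma(w_i^\top x+b_i)$ and train only the $w_i$. The following obstruction applies to every training method.

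**Proposition 2.1.** *Let $f=\Delta(\chi x_1^4)$, a polynomial with $f(0)=0$. There are $c_0,C>0$, depending only on $d$, with the following property. If $|a_i|\le m^{-\alpha}$ and $|b_i|\le m^{-\beta}$, then for all $w_1,\dots,w_m\in\mathbb R^d$,*
$$\Big\|\Delta\Big[\chi\sum_{i=1}^ma_i\sigma(w_i^\top x+b_i)\Big]-f\Big\|_{L^2(\Gamma)}\ge c_0-Cm^{1-\alpha-3\beta}.$$

**Remark 2.1.** The norm $\|f\|_{\mathcal F}$ in Theorem 3.4 of Zeng and Gu depends on $m$, and their estimates give $\|f\|_{\mathcal F}\ge m^{\alpha+2\beta}\sup|f|/C$. Their width condition $m^{2\alpha+4\beta}\ge\|f\|_{\mathcal F}^2/\epsilon$ therefore forces $\epsilon\ge\sup|f|^2/C^2$. Hence that theorem does not apply to a fixed nonzero source at small $\epsilon$.

We use the following network. Let $z(y)=(y,-|y|^2,1)\in\mathbb R^{d+2}$, and let $G_s$ be the density of $\mathcal N(0,s^2I_d)$, where $0<s\le1$. For $W=[\theta_1\ \dots\ \theta_m]$ with $\theta_i\in\mathbb R^{d+2}$, set
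$$\tilde\phi(y;W)=\sum_{i=1}^ma_i\,\sigma(\theta_i^\top z(y)),\qquad \phi=\chi\cdot(G_s*\tilde\phi).\tag{2.2}$$
Then $\phi$ vanishes on $\partial\Gamma$. The PINN $\psi=\Delta\phi$ equals $\mathcal A\tilde\phi$, where
$$\mathcal Ag(x)=\sum_{|\gamma|\le2}c_\gamma(x)\,\partial^\gamma(G_s*g)(x)\tag{2.3}$$
and $\sum_\gamma c_\gamma\partial^\gamma=\chi\Delta+4x^\top\nabla+2d$. The training loss is
$$\mathcal L_X(W)=\|\psi(\cdot;W)-f\|_X^2.$$
Theorem 3.6 and its proof use only that $\psi=\mathcal A\tilde\phi$ and that $f$ and the $c_\gamma$ are bounded.

### 2.3 Stochastic gradient descent

Fix
$$\frac13\le\beta<\beta_d:=\frac{d+2}{d+4},\qquad\delta=m^{-\beta}.$$
Draw independently $a_i\sim\mathcal U(-1,1)$ and $\theta_i^{(0)}\sim\mathcal U([-\delta,\delta]^{d+2})$. The $a_i$ are not trained. By homogeneity, a general pair $(\alpha,\beta)$ reduces to $(0,\beta+\alpha/3)$ after rescaling the weights and the learning rate.

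Fix any $\rho\ge1$ and define
$$P(W)=\sum_{i=1}^m\max(|\theta_i|-\rho,0)^3,\qquad F=\mathcal L_X+P.$$
The penalty $P$ is convex and $C^2$, and $\langle W,\nabla P(W)\rangle\ge3P(W)$.

The convolution need not be computed during training. For $\mathsf n\in\mathbb R^d$, let
$$\hat\psi(x,\mathsf n;W)=\sum_{|\gamma|\le2}c_\gamma(x)\,(\partial^\gamma\tilde\phi)(x+s\mathsf n;W).$$
At each step $k=0,\dots,T-1$, draw $x$ uniformly from $X$ and $\mathsf n,\mathsf n'\sim\mathcal N(0,I_d)$, all independently, and set
$$W^{(k+1)}=W^{(k)}-\eta\Big[2\big(\hat\psi(x,\mathsf n;W^{(k)})-f(x)\big)\nabla_W\hat\psi(x,\mathsf n';W^{(k)})+\nabla P(W^{(k)})\Big].\tag{2.4}$$
As in Hu et al. (2023), using two independent Gaussian vectors makes the bracket an unbiased estimate of $\nabla F(W^{(k)})$.

Write $\Phi(x;\theta)=\mathcal A[\sigma(\theta^\top z)](x)$, so that $\psi=\sum_ia_i\Phi(\cdot;\theta_i)$.

**Lemma 2.2.** *Let $x\in\Gamma$.*

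*(a) We have $\mathcal Ag(x)=\int A(x,y)g(y)\,dy$, where $A(x,\cdot)$ is entire and $|A(x,y)|\le Cs^{-d-2}$ for $|\operatorname{Im}y|\le s$.*

*(b) The function $\Phi(x;\cdot)$ is $C^2$ and positively homogeneous of degree 3, with*
$$|\Phi|\le C|\theta|^3,\qquad|\nabla_\theta\Phi|\le C|\theta|^2,\qquad\|\nabla_\theta^2\Phi\|\le Cs^{-2}|\theta|.$$

*(c) We have $\mathbb E_{\mathsf n}\hat\psi=\psi$ and $\mathbb E_{\mathsf n}\nabla_W\hat\psi=\nabla_W\psi$. If all $|\theta_i|$ are bounded by a constant, then $\mathbb E_{\mathsf n}\hat\psi^2\le Cm^2$ and $\mathbb E_{\mathsf n}\|\nabla_W\hat\psi\|_F^2\le Cm$.*

### 2.4 Classes of functions

We compare the trained PINN with $\mathcal Ag$, where $g$ ranges over
$$\mathcal G_K=\{g\in L^1(\mathbb R^d):\ g(y)=0\text{ for }|y|>2,\ \|g\|_{L^1}\le K\}.$$

For generalization we use polynomials. Let $\mathcal D$ be the uniform distribution on $\Gamma$, and let $\|\cdot\|_{\mathcal D}$ be its $L^2$ norm. The next lemma follows Cohen et al. (2013).

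**Lemma 2.3.** *Let $X$ consist of $N$ independent samples from $\mathcal D$, and let $J\ge1$ be an integer. If $N\ge CJ^{2d+1}$, then with probability at least $1-e^{-J}$, every polynomial $\Pi$ of degree at most $J$ satisfies $\|\Pi\|_{\mathcal D}^2\le2\|\Pi\|_X^2$.*

## 3. Optimization Analysis

We first approximate the source (Theorem 3.1) and replace SGD by a perturbed gradient flow (Theorem 3.2). We then show that a persistent residual releases a useful neuron at many times (Theorem 3.4). At one of those times the whole network is almost at rest, and yet the released neuron must grow (Lemma 3.5). This contradiction proves Theorem 3.6.

Throughout, we use
$$\lambda=\frac{\beta_d-\beta}2,\qquad c=\frac{\lambda}{400(d+2)(d+4)}.$$
From Section 3.2 on, $m$ is large and
$$m^{-c}\le s\le1,\qquad0<\eta\le m^{-25},\qquad T=\lceil m^{2\beta+\lambda}/\eta\rceil.\tag{3.1}$$

### 3.1 Approximation

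**Theorem 3.1.** *Consider (2.1), with $f$ Hölder continuous of exponent $\mu\in(0,1]$. There is $C_f\ge1$ such that for every $s\in(0,1]$, some $g\in\mathcal G_{C_f/s}$ satisfies $\sup_\Gamma|\mathcal Ag-f|\le C_fs^{\mu/4}$.*

*Proof.* Extend $f$ and mollify it at scale $s^{1/4}$. The result $f_s$ satisfies $\sup_\Gamma|f_s-f|\le C_fs^{\mu/4}$ and $\|f_s\|_{C^3}\le C_fs^{-3/4}$. By Schauder theory (Gilbarg and Trudinger, 2001, Chapter 6), the solution $u_s$ of (2.1) with source $f_s$ has $\|u_s\|_{C^4(\Gamma)}\le C_fs^{-3/4}$.

Since $u_s$ vanishes on $\partial\Gamma$, integration along radii gives $\|u_s/\chi\|_{C^3(\Gamma)}\le C\|u_s\|_{C^4(\Gamma)}$. Extend $u_s/\chi$ to a function $g$ supported in $\{|y|\le2\}$ with $\|g\|_{C^3}\le C_fs^{-3/4}$. Then
$$\|G_s*g-g\|_{C^2}\le Cs\|g\|_{C^3}\le C_fs^{1/4}.$$
The claim follows because $\Delta(\chi g)=f_s$ on $\Gamma$. ∎

### 3.2 Distance between SGD and the gradient flow

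We let one iteration last a time $\delta\eta$. The total time $S=\delta\eta T$ satisfies
$$m^{\beta_d-\lambda}\le S\le2m^{\beta_d-\lambda},\qquad\delta S\ge m^\lambda.\tag{3.2}$$

**Theorem 3.2.** *Fix $X$ and the initialization. With probability at least $1-1/(2m)$ over the SGD samples, there is a piecewise linear path $W(t)$ on $[0,S]$, with $W(0)=W^{(0)}$, such that:*

*(a) $\delta\dot W=-\nabla F(W)+e(t)$ almost everywhere, with $\|e(t)\|_F\le m^{-6}$.*

*(b) $F(W(t))\le C$ and $|\theta_i(t)|\le C$ for all $i$ and $t$. Moreover,*
$$F(W(t'))\le F(W(t))+m^{-10}\quad(t\le t'),\qquad\int_0^S\|\nabla F(W(t))\|_F^2\,dt\le C\delta.$$

*(c) If $t\in[0,S]$ and $k=\lfloor t/(\delta\eta)\rfloor$, then $\|W(t)-W^{(k)}\|_F\le2m^{-9}$ and $|F(W(t))-F(W^{(k)})|\le m^{-6}$.*

*Proof.* Since $m\delta^3\le1$, Lemma 2.2 gives $F(W^{(0)})\le C_0$ for a constant $C_0$. Put $\rho_1=\rho+(C_0+1)^{1/3}+1$. On the convex set $\{\max_i|\theta_i|\le\rho_1+1\}$, the same lemma bounds the gradient and the Hessian of $F$ by $Cm^{3/2}$. It also bounds the second moment of the bracket $B_k$ in (2.4) by $Cm^3$.

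Let $k_*$ be the first $k\le T$ with $\max_i|\theta_i^{(k)}|>\rho_1$, or $T$ if there is none. The martingale
$$M_k=\eta\sum_{l<\min(k,k_*)}\big(B_l-\nabla F(W^{(l)})\big)$$
satisfies $\mathbb E\|M_T\|_F^2\le C\eta^2Tm^3\le Cm^{-20}$, because $\eta T\le m^2$. By Doob's inequality, $\max_k\|M_k\|_F\le m^{-9}$ with probability at least $1-Cm^{-2}$. We work on this event.

Set $W(k\delta\eta)=W^{(k)}+M_k$ for $k\le k_*$, and interpolate linearly. On the $k$-th interval we have $\delta\dot W=-\nabla F(W^{(k)})$ and $\|W(t)-W^{(k)}\|_F\le2m^{-9}$. The Hessian bound gives (a) up to time $k_*\delta\eta$. Consequently,
$$\delta\frac{d}{dt}F(W)\le-\frac12\|\nabla F(W)\|_F^2+\frac12m^{-12}.$$
Integration gives the bounds on $F$ in (b) up to that time. In particular $P\le C_0+1$, so $|\theta_i(t)|\le\rho_1-1$. Hence $\max_i|\theta_i^{(k_*)}|<\rho_1$, which forces $k_*=T$. The gradient bound now gives the second part of (c). ∎

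### 3.3 Nearly inactive neurons

Fix a path as in Theorem 3.2. Define
$$R_t=f-\psi(\cdot;W(t)),\qquad q_t(y)=2\langle R_t,A(\cdot,y)\rangle_X,$$
$$V_t(\theta)=2\langle R_t,\Phi(\cdot;\theta)\rangle_X=\int q_t(y)\,\sigma(\theta^\top z(y))\,dy.$$
Then $\nabla_{\theta_i}\mathcal L_X=-a_i\nabla V_t(\theta_i)$. While $|\theta_i|\le1$, the penalty does not act on neuron $i$, and the rescaled neuron $\vartheta_i=\theta_i/\delta$ satisfies
$$|\dot\vartheta_i-a_i\nabla V_t(\vartheta_i)|\le m^{-4}.\tag{3.3}$$

We use the parameters
$$\nu=\frac1{d+2},\quad K=m^c,\quad H=K^{d+4},\quad r=H^{-3},\quad\tau_1=H^{5/\nu},\quad v=\tau_1^{-4}=m^{-\lambda/20},\quad\ell=\frac{10}v.$$
Note that $1+2\nu=1/\beta_d$. For large $m$, (3.2) gives
$$H^2\tau_1\le S,\qquad2H^2\ell\le S,\qquad3HS\le m,\qquad S^{1+2\nu}\le Cm^{1-\lambda}.\tag{3.4}$$

**Coordinates.** Let $\vartheta=(w,\kappa,b)$ with $\kappa>0$. Then
$$\vartheta^\top z(y)=h-\kappa|y-\xi|^2,\qquad\xi=\frac w{2\kappa},\qquad h=b+\frac{|w|^2}{4\kappa},\qquad\nabla_\vartheta h=z(\xi).$$
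For small $h>0$, the neuron is supported on a small ball around $\xi$. We describe it, together with its outer weight $a$, by
$$\zeta=(w,\kappa,a)\in\mathbb R^{d+2},\qquad\tau=h^{-1/(2\nu)}.$$
A change of variables gives $\nabla V_t(\vartheta)=\tau^{-1-2\nu}Z_t(\zeta,\tau^{-\nu})$, where
$$Z_t(\zeta,\varrho)=3\kappa^{-d/2}\int_{|y|\le1}(1-|y|^2)^2\,(q_tz)\big(\xi+\varrho\kappa^{-1/2}y\big)\,dy.$$
The equation $\dot\vartheta=a\nabla V_t(\vartheta)$ therefore becomes
$$\dot\tau=-Q_t(\zeta,\tau^{-\nu}),\qquad\dot\zeta=\tau^{-1-2\nu}Y_t(\zeta,\tau^{-\nu}).\tag{3.5}$$
Here $Q_t=\frac a{2\nu}z(\xi)^\top Z_t$, and $Y_t$ is $aZ_t$ with its last entry replaced by zero. Thus $\tau$ is a countdown driven by $q_t$ near $\xi$, while $\zeta$ barely moves when $\tau$ is large.

We consider base points in
$$\mathcal Z=\{\zeta_*=(\xi_*/4,\,1/8,\,a_*):\ \xi_*\in\mathbb R^d,\ |\xi_*|\le2,\ a_*=\pm1/2\}.$$
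For $\zeta_*\in\mathcal Z$, put
$$p(t)=Q_t(\zeta_*,0)=c_*\operatorname{sign}(a_*)\,q_t(\xi_*),\tag{3.6}$$
where $c_*\in[1/C,C]$ depends only on $d$ and $\xi_*$.

Since $\|R_t\|_X\le C$, Lemma 2.2(a) gives $|q_t(y)|\le Cs^{-d-2}$ for $|\operatorname{Im}y|\le s$. Extend $z$ to complex arguments as a polynomial. Then $Q_t$ and $Y_t$ are holomorphic and bounded by $Cs^{-d-2}$ for complex $|\zeta-\zeta_*|\le s/C$ and $|\varrho|\le s/C$. They are also continuous in $t$. By Cauchy's estimates and $s\ge1/K$, both are bounded by $H$ and are $H$-Lipschitz in each argument on
$$\Omega=\{(\zeta,\varrho)\in\mathbb C^{d+2}\times\mathbb C:\ |\zeta-\zeta_*|\le6r,\ |\varrho|\le r\}.$$
Likewise, $q_t$ is $H$-Lipschitz on $\mathbb R^d$.

The initial values that lead to release at a given time will lie near an analytic graph. That graph depends on the entire run, so we need the initialization to meet all such graphs at once.

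**Lemma 3.3.** *With probability at least $1-1/(2m)$, the initialization has the following property. Let $\zeta_*\in\mathcal Z$. Let $\mathcal T$ be holomorphic on the complex ball $|\zeta-\zeta_*|<2r$, with $|\mathcal T|\le2HS$, and with real values at least $\tau_1$ at real points. Then some neuron $i$ has $h_i(0)>0$,*
$$|\zeta_i(0)-\zeta_*|\le r\qquad\text{and}\qquad|\tau_i(0)-\mathcal T(\zeta_i(0))|\le2.$$

Call $t_0\in(0,S]$ *favourable* for $\zeta_*$ if
$$\int_t^{t_0}p(t')\,dt'\ge\frac{2(t_0-t)}H\qquad\text{for all }t\in[0,t_0].\tag{3.7}$$

**Theorem 3.4.** *Assume the events of Theorem 3.2 and Lemma 3.3. If $t_0$ is favourable for some $\zeta_*\in\mathcal Z$, then some neuron $i$ satisfies*
$$\frac19\le|\vartheta_i(t_0)|\le1,\qquad a_iV_{t_0}\Big(\frac{\vartheta_i(t_0)}{|\vartheta_i(t_0)|}\Big)\ge v.$$

*Proof.* Put $U(t)=\tau_1+(t_0-t)/H$.

*Step 1: backward solutions.* For complex $\zeta^1$ with $|\zeta^1-\zeta_*|<4r$, solve (3.5) backwards from $(\tau,\zeta)(t_0)=(\tau_1,\zeta^1)$, using principal powers of $\tau$. As long as $\operatorname{Re}\tau\ge U/2$ and $|\zeta-\zeta_*|\le5r$, we have $|\tau^{-\nu}|\le2H^{-5}\le r$. Hence $|Q_t(\zeta,\tau^{-\nu})-p(t)|\le6rH\le1/H$. By (3.7) and (3.4),
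$$\operatorname{Re}\tau(t)\ge U(t),\qquad|\tau(t)|\le2HS,\qquad|\zeta(t)-\zeta^1|\le H\int_0^{t_0}U^{-1-2\nu}\le\frac{H^2\tau_1^{-2\nu}}{2\nu}\le H^{-7}.\tag{3.8}$$
These bounds strictly improve the two conditions. The solution therefore exists on $[0,t_0]$ and satisfies (3.8) there. It is holomorphic in $\zeta^1$, and real when $\zeta^1$ is real.

*Step 2: the graph of initial values.* Write $\zeta(0)=\zeta^1+\Xi(\zeta^1)$. By (3.8) and Cauchy's estimate, $|\Xi|\le H^{-7}$ and $\|\nabla\Xi\|\le H^{-7}/r\le1/2$ on the closed ball of radius $3r$ around $\zeta_*$.

For $|\zeta^0-\zeta_*|<2r$, the map $\zeta^1\mapsto\zeta^0-\Xi(\zeta^1)$ is a contraction of that ball. Its fixed point is a uniform limit of holomorphic iterates. It is therefore holomorphic in $\zeta^0$, and real when $\zeta^0$ is real. Let $\mathcal T(\zeta^0)$ be the value $\tau(0)$ of the corresponding solution.

By (3.8), Lemma 3.3 applies to $\mathcal T$. We obtain a neuron $i$ and a real solution $(\bar\tau,\bar\zeta)$ from Step 1 such that
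$$\bar\zeta(0)=\zeta_i(0),\qquad|\bar\tau(0)-\tau_i(0)|\le2,\qquad\bar\tau(t_0)=\tau_1.$$

*Step 3: the neuron follows this solution.* Write $(\tau,\zeta)$ for the coordinates of neuron $i$. Put
$$D_\tau=|\tau-\bar\tau|,\qquad D_\zeta=|\zeta-\bar\zeta|,\qquad D=D_\tau+H^2UD_\zeta.$$
Then $D(0)\le2$. As long as $D\le6$, we have $U/2\le\tau\le m$ and $(\zeta,\tau^{-\nu})\in\Omega$. Moreover $|\kappa-1/8|\le6r$ and $|w|,|b|\le1/2+Cr$, so $1/9\le|\vartheta_i|\le1$ and (3.3) applies.

The error in (3.3) changes $\dot\tau$ by at most $C\tau^{1+2\nu}m^{-4}\le m^{-2}$, and $\dot\zeta$ by at most $m^{-4}$. The bounds on $\Omega$ give, almost everywhere,
$$\dot D_\tau\le HD_\zeta+CHU^{-1-\nu}D_\tau+m^{-2},$$
$$\dot D_\zeta\le CHU^{-1-2\nu}D_\zeta+CHU^{-2-2\nu}D_\tau+m^{-4}.$$
The weight $H^2U\le m$ has derivative $-H$, which cancels the term $HD_\zeta$. Therefore
$$\dot D\le CH^3U^{-1-\nu}D+2m^{-2},\qquad\int_0^{t_0}CH^3U^{-1-\nu}\le CH^4\tau_1^{-\nu}=\frac CH.$$
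Gronwall's inequality gives $D\le3$. Hence all these bounds hold up to $t_0$.

*Step 4: the correlation at time $t_0$.* At this time $\tau\le2\tau_1$, and
$$V_{t_0}(\vartheta_i)=\tau^{-1-4\nu}\kappa^{-d/2}\int_{|y|\le1}(1-|y|^2)^3\,q_{t_0}\big(\xi+\tau^{-\nu}\kappa^{-1/2}y\big)\,dy.$$
Dividing (3.7) by $t_0-t$ and letting $t\uparrow t_0$ gives $p(t_0)\ge2/H$. The argument of $q_{t_0}$ in the integral lies within $Cr$ of $\xi_*$. By (3.6) and the Lipschitz bound, $\operatorname{sign}(a_*)q_{t_0}\ge1/(CH)$ there. Since $|a_i-a_*|\le r$,
$$a_iV_{t_0}(\vartheta_i)\ge\frac{(2\tau_1)^{-3}}{CH}\ge v.$$
As $|\vartheta_i|\le1$, normalizing $\vartheta_i$ cannot decrease this value. ∎

A neuron with positive correlation must grow if the residual is nearly constant in time.

**Lemma 3.5.** *Let $\mathcal V$ be $C^1$ and positively homogeneous of degree 3. Let $\vartheta$ be a Lipschitz curve on $[t_0,t_0+\ell]$ with $|\vartheta(t_0)|\ge1/9$ and $\mathcal V(\vartheta(t_0)/|\vartheta(t_0)|)\ge v$. Suppose that, at almost every time when $|\vartheta|\ge1/10$,*
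$$|\dot\vartheta-\nabla\mathcal V(\vartheta)|\le\frac v{\log m}|\vartheta|^2.$$
*Then $|\vartheta|>m$ somewhere on the interval.*

*Proof.* Suppose that $|\vartheta|\le m$ throughout. Write $\omega=\vartheta/|\vartheta|$ and $\dot\vartheta=|\vartheta|^2(\nabla\mathcal V(\omega)+E)$, where $|E|\le v/\log m$. As long as $\mathcal V(\omega)\ge v/2$ and $|\vartheta|\ge1/10$, Euler's identity gives
$$\frac d{dt}|\vartheta|=|\vartheta|^2\big(3\mathcal V(\omega)+E^\top\omega\big)\ge v|\vartheta|^2.\tag{3.9}$$
With $\nabla_{\mathbb S}$ the gradient on the unit sphere, we also have
$$\frac d{dt}\mathcal V(\omega)=|\vartheta|\,\nabla_{\mathbb S}\mathcal V^\top(\nabla_{\mathbb S}\mathcal V+E)\ge-\frac{|\vartheta||E|^2}4\ge-\frac v{4\log^2m}\,\frac d{dt}\log|\vartheta|.$$
Thus $|\vartheta|$ increases, and $\mathcal V(\omega)$ loses at most $v\log(9m)/(4\log^2m)<v/2$. Both conditions persist on the whole interval. Integrating (3.9) gives $1/|\vartheta(t_0+\ell)|\le9-v\ell<0$, which is impossible. ∎

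### 3.4 Main result of optimization

**Theorem 3.6.** *Let $f$ and the coefficients in (2.3) be bounded, and let $1/3\le\beta<\beta_d$. There is $m_0$, independent of $N$ and $X$, such that the following holds for every $m\ge m_0$, every training set $X\subset\Gamma$, and all $s,\eta,T$ satisfying (3.1). With probability at least $1-1/m$, all iterates of (2.4) satisfy $|\theta_i^{(k)}|\le C$, and*
$$\max\Big\{\frac1T\sum_{k=0}^{T-1}\mathcal L_X(W^{(k)}),\ \mathcal L_X(W^{(T)})\Big\}\le\inf_{g\in\mathcal G_{m^c}}\|\mathcal Ag-f\|_X^2+m^{-c}.$$

*Proof.* Assume the events of Theorem 3.2 and Lemma 3.3. The bound on the iterates follows from Theorem 3.2(b) and (c). Put $\bar F=S^{-1}\int_0^SF(W(t))\,dt$. By the same two statements, both losses in the maximum are at most $\bar F+2m^{-6}$. It therefore suffices to exclude the existence of $g\in\mathcal G_K$ with
$$\bar F>\|\mathcal Ag-f\|_X^2+\frac1{2K}.\tag{3.10}$$
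Suppose that such a $g$ exists.

*Step 1: the residual persists at some point.* Homogeneity gives $\langle W,\nabla\mathcal L_X\rangle=-6\langle R_t,\psi\rangle_X$. Taking the inner product of Theorem 3.2(a) with $W$, and using $\langle W,\nabla P\rangle\ge3P$, we obtain
$$2\langle R_t,\psi\rangle_X\ge P(W)+\frac\delta6\frac d{dt}\|W\|_F^2-m^{-5}.$$
Convexity of the square gives
$$2\langle R_t,\mathcal Ag-\psi\rangle_X\ge\mathcal L_X(W)-\|\mathcal Ag-f\|_X^2.$$
The two left sides add up to $\int q_tg\,dy$. Let $\bar q=S^{-1}\int_0^Sq_t\,dt$. Averaging in time and using $\delta\|W(0)\|_F^2\le(d+2)m\delta^3\le d+2$, we find
$$\int\bar q\,g\,dy\ge\bar F-\|\mathcal Ag-f\|_X^2-\frac CS\ge\frac1{4K}.$$
Hence $|\bar q(\xi_*)|\ge1/(4K^2)$ for some $|\xi_*|\le2$. Choose $a_*=\pm1/2$ with the sign of $\bar q(\xi_*)$. For this $\zeta_*\in\mathcal Z$, (3.6) gives $\int_0^Sp\ge4S/H$.

*Step 2: many times are favourable.* This is the rising sun argument of F. Riesz. The function $I(t)=\int_0^t(p-2/H)$ is $2H$-Lipschitz, and $I(S)\ge2S/H$. A time $t_0>0$ is favourable exactly when $I(t_0)=\max_{[0,t_0]}I$. The image of the favourable times under $I$ thus contains $(0,2S/H]$, so their measure is at least $S/H^2$. By (3.4), those in $(0,S-\ell]$ have measure at least $S/(2H^2)$.

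*Step 3: after one favourable time the network is almost at rest.* By Theorem 3.2(b), the quantity
$$\|\nabla F(W(t_0))\|_F^2+\frac1\ell\int_{t_0}^{t_0+\ell}\|\nabla F(W(t))\|_F^2\,dt$$
has integral at most $C\delta$ over $t_0\in[0,S-\ell]$. It is therefore at most $CH^2\delta/S\le1$ at some favourable $t_0\le S-\ell$. Fix this $t_0$.

Let $t\in[t_0,t_0+\ell]$, and write $W=W(t_0)$ and $W'=W(t)$. By Theorem 3.2(a), the Cauchy–Schwarz inequality and (3.2),
$$\|W'-W\|_F\le C\ell H(\delta S)^{-1/2}+\ell m^{-5}\le\iota:=m^{-\lambda/4}.\tag{3.11}$$
Expanding the square gives
$$\mathcal L_X(W')=\mathcal L_X(W)-\sum_ja_j\big[V_{t_0}(\theta_j')-V_{t_0}(\theta_j)\big]+\|R_t-R_{t_0}\|_X^2.$$
By Lemma 2.2(b), $\|\nabla^2V_{t_0}\|\le H$ on a ball containing all $\theta_j$ and $\theta_j'$. Taylor's formula, the convexity of $P$ and Theorem 3.2(b) yield
$$\|R_t-R_{t_0}\|_X^2\le F(W')-F(W)-\langle\nabla F(W),W'-W\rangle+H\iota^2\le m^{-10}+\iota+H\iota^2\le3\iota.\tag{3.12}$$

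*Step 4: contradiction.* Take the neuron $i$ given by Theorem 3.4 at $t_0$, and let $\mathcal V=a_iV_{t_0}$. By (3.11), $|\theta_i|\le\delta+\iota\le1$ on $[t_0,t_0+\ell]$. Hence (3.3) holds there, and $|\vartheta_i|\le1/\delta\le m$. Whenever $|\vartheta_i|\ge1/10$, Lemma 2.2(b) and (3.12) give
$$|\dot\vartheta_i-\nabla\mathcal V(\vartheta_i)|\le\big(Cm^{-\lambda/8}+100m^{-4}\big)|\vartheta_i|^2\le\frac v{\log m}|\vartheta_i|^2.$$
Lemma 3.5 now implies that $|\vartheta_i|>m$ at some time in the interval. This contradiction excludes (3.10). ∎

**Corollary 3.7.** *Consider (2.1), with $f$ Hölder continuous of exponent $\mu$. Given $\epsilon\in(0,1]$, take*
$$s=\epsilon^{2/\mu},\qquad m\ge\max\big\{m_0,(C_f/s)^{1/c}\big\},\qquad\eta=m^{-25},$$
*and $T$ as in (3.1), so that $T\le m^{27}$. For every $N$ and every $X$, with probability at least $1-1/m$, the average and the final training loss are $O(\epsilon)$.*

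*Proof.* We have $m^{-c}\le s\le\epsilon$. The function $g$ of Theorem 3.1 lies in $\mathcal G_{m^c}$ and satisfies $\|\mathcal Ag-f\|_X^2\le C_f^2\epsilon$. Apply Theorem 3.6. ∎

**Remark 3.1.** Consider any linear second-order problem with bounded coefficients on a domain contained in $\Gamma$. Let $X$ contain interior and boundary points, and let $c_\gamma$ and $f$ describe the equation or the boundary condition at each point. If the solution extends to $g\in C^3(\mathbb R^d)$ supported in $\{|y|\le2\}$, then $|\mathcal Ag-f|\le Cs\|g\|_{C^3}$ on $X$. For large $m$, Theorem 3.6 then bounds the combined interior and boundary loss of $G_s*\tilde\phi$ by $Cs^2\|g\|_{C^3}^2+m^{-c}$.

**Remark 3.2.** The proof uses the algorithm only through Theorem 3.2. The conclusion therefore also holds for deterministic gradient descent on $F$. Sampling noise plays no role in avoiding bad stationary points.

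## 4. Generalization Analysis

We return to (2.1), and let $X$ consist of $N$ independent samples from $\mathcal D$. The smoothed PINN is close to a polynomial whose degree is logarithmic in the width. This gives a uniform comparison between the empirical and expected norms.

**Theorem 4.1.** *Let $N\ge C(s^{-2}+\log m)^{2d+1}$. With probability at least $1-1/m$ over $X$,*
$$\|\psi(\cdot;W)-\mathcal Ag\|_{\mathcal D}\le2\|\psi(\cdot;W)-\mathcal Ag\|_X+\frac3m$$
*for all $g\in\mathcal G_m$, all $|a_i|\le1$, and all $W$ obeying the bound on $|\theta_i|$ in Theorem 3.6.*

*Proof.* Here $A(x,y)=\Delta_x[\chi(x)G_s(x-y)]$ is entire in $x$. For complex $x$ with $\max_j|x_j|\le2$ and real $y$, the formula for the Gaussian gives $|A(x,y)|\le e^{C/s^2}e^{-|y|^2/4}$. Also $|\tilde\phi(y)|\le Cm(1+|y|)^6$ and $\|g\|_{L^1}\le m$. Thus $\psi-\mathcal Ag$ is holomorphic and bounded by $me^{C/s^2}$ on this polydisc.

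By Cauchy's estimates, its Taylor polynomial $\Pi$ of degree $J$ approximates it on $\Gamma$ within
$$me^{C/s^2}\sum_{|\gamma|>J}2^{-|\gamma|}\le Cme^{C/s^2}2^{-J/2}.$$
This is at most $1/m$ for $J=\lceil C'(s^{-2}+\log m)\rceil$ with a large constant $C'$. Apply Lemma 2.3 to $\Pi$, and use the triangle inequality twice. ∎

**Theorem 4.2.** *Under the hypotheses of Corollary 3.7, let*
$$N\ge N_0:=C\big(\epsilon^{-4/\mu}+\log m\big)^{2d+1}.$$
*With probability at least $1-2/m$ over the samples, the initialization and SGD,*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E_{x\sim\mathcal D}\big|\psi(x;W^{(k)})-f(x)\big|^2\le O(\epsilon),\qquad\big\|\phi(\cdot;W^{(T)})-u\big\|_{H^2(\Gamma)}^2\le O(\epsilon).$$

*Proof.* Take $g$ from Theorem 3.1, so that $\sup_\Gamma|\mathcal Ag-f|^2=O(\epsilon)$. On the events of Theorems 3.6 and 4.1, every iterate satisfies
$$\|\psi(\cdot;W^{(k)})-f\|_{\mathcal D}^2\le C\mathcal L_X(W^{(k)})+O(\epsilon).$$
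Corollary 3.7 then bounds the average and the final expected loss. Finally, $\phi-u\in H^2\cap H_0^1$ and $\Delta(\phi-u)=\psi-f$. Elliptic regularity gives $\|\phi-u\|_{H^2}\le C\|\psi-f\|_{\mathcal D}$. ∎

**Remark 4.1.** Suppose $f\ne0$ and $\epsilon$ is small. Lemma 2.2(b) then shows that $\sum_i|\theta_i^{(T)}|^3\ge\|f\|_{\mathcal D}/C$, whereas this sum is at most $Cm^{1-3\beta}$ initially. For $\beta=1/2$, some neuron therefore grows by a factor of order at least $m^{1/6}$. The runs described by Theorem 4.2 do leave the neighbourhood of the initialization in which linearization is valid.

## 5. Conclusion

We have proved that SGD trains a smoothed two-layer ReLU³ PINN to any accuracy from mean-field and smaller initializations. The width and the number of iterations are polynomial in $1/\epsilon$ and do not depend on the number of samples. The proof does not track the large neurons individually. It shows that a persistent residual keeps releasing nearly inactive neurons, which is incompatible with a finite total decrease of the loss.

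The result has three limitations. First, the proof needs the extra input and the smoothing. The extra input produces neurons supported on small interior balls, and the smoothing controls the residual at that scale. Convergence of the unsmoothed network with trained biases and input $x$ alone is not settled here.

Second, the exponents are far from practical and deteriorate with $d$. We claim no improvement over the rates of lazy training, and we report no experiments.

Third, the condition $\beta<(d+2)/(d+4)$ comes from counting the nearly inactive neurons. We do not know whether it is necessary.

## Appendix A. Technical Proofs

### A.1 Proof of Proposition 2.1

We use a null function of the interior Radon problem (Natterer, 1986). Let $\varphi\ge0$ be smooth, even, nonzero and supported in $\{1/4\le|t|\le1/2\}$. The Fourier transform of $\varphi^{(4)}$ is even and entire of exponential type at most $1/2$. By the Paley–Wiener theorem, $k\mapsto\widehat{\varphi^{(4)}}(|k|)$ is the Fourier transform of a smooth radial function $\Psi$ supported in $\{|x|\le1/2\}$.

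The Fourier slice theorem gives $\int\Psi(x)g(\omega^\top x)\,dx=\int\varphi^{(4)}g\,dt$ for unit vectors $\omega$ and continuous $g$. Integration by parts yields
$$\int\Psi\,x_1^4\,dx=24\int\varphi\,dt>0,\qquad\int\Psi\,\sigma(w^\top x+b)\,dx=6|w|^3\varphi(-b/|w|),$$
where the second integral is zero if $w=0$. That integral vanishes unless $|w|\le4|b|$, so it is at most $C|b|^3$ for every $w$.

Let $\phi=\chi\sum_ia_i\sigma(w_i^\top x+b_i)$ and $u=\chi x_1^4$. Since $|\chi|\ge3/4$ on the support of $\Psi$,
$$24\int\varphi\,dt-Cm^{1-\alpha-3\beta}\le\int\frac\Psi\chi\,(u-\phi)\,dx\le C\|u-\phi\|_{L^2(\Gamma)}\le C\|\Delta\phi-f\|_{L^2(\Gamma)}.\qquad∎$$

### A.2 Proof of Lemma 2.2

We have $A(x,y)=\sum_\gamma c_\gamma(x)(\partial^\gamma G_s)(x-y)$. Each $\partial^\gamma G_s(y)$ is $s^{-|\gamma|}G_s(y)$ times a polynomial in $y/s$. Moreover $|G_s(y)|=G_s(\operatorname{Re}y)\,e^{|\operatorname{Im}y|^2/(2s^2)}$. This proves (a), and also
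$$\int_{\mathbb R^d}|A(x,y)|(1+|y|)^6\,dy\le Cs^{-2}.$$
Since $\sigma\in C^2$, differentiation under the integral shows that $\Phi$ is $C^2$ and gives the Hessian bound.

For $|\gamma|\le2$, the function $\partial_y^\gamma[\sigma(\theta^\top z(y))]$ is bounded by $C|\theta|^3(1+|y|)^6$. It is locally Lipschitz in $\theta$, with gradient bounded by $C|\theta|^2(1+|y|)^6$. For each fixed $\theta$, it is differentiable at $\theta$ for almost every $y$. Taking Gaussian expectations and using dominated convergence proves (c) and the remaining bounds in (b). ∎

### A.3 Proof of Lemma 2.3

Markov's inequality on the ball (Kellogg, 1928) states that $\max_\Gamma|\nabla\Pi|\le J^2\max_\Gamma|\Pi|$. Thus $|\Pi|\ge\frac12\max_\Gamma|\Pi|$ on a subset of $\Gamma$ of measure at least $J^{-2d}/C$. Hence $\max_\Gamma\Pi^2\le\Lambda\|\Pi\|_{\mathcal D}^2$ with $\Lambda=CJ^{2d}$.

Let $\pi(x)$ be the vector of values of an orthonormal basis of these polynomials. Then $|\pi(x)|^2\le\Lambda$ and $\mathbb E\,\pi\pi^\top=I$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives
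$$\mathbb P\Big\{\lambda_{\min}\Big(\frac1N\sum_j\pi(x_j)\pi(x_j)^\top\Big)\le\frac12\Big\}\le(J+1)^de^{-N/(8\Lambda)}.$$
This is at most $e^{-J}$ when $N\ge CJ^{2d+1}$. ∎

### A.4 Proof of Lemma 3.3

We use the small metric entropy of bounded analytic functions (Kolmogorov and Tikhomirov, 1959). Put $r'=r/(3\sqrt{d+2})$. Given $\zeta_*$ and $\mathcal T$, choose $\zeta_\circ\in r'\mathbb Z^{d+2}$ with $|\zeta_\circ-\zeta_*|_\infty\le r'$. The polydisc of radius $2r'$ around $\zeta_\circ$ lies within distance $r$ of $\zeta_*$. Since $|\mathcal T|\le m$,
$$\mathcal T(\zeta)=\sum_\gamma t_\gamma\Big(\frac{\zeta-\zeta_\circ}{r'}\Big)^\gamma,\qquad t_\gamma\in\mathbb R,\quad|t_\gamma|\le m2^{-|\gamma|}.$$
Truncate at degree $J=\lceil4\log_2m\rceil$, and round the coefficients to multiples of $1/m$. On the real cube $|\zeta-\zeta_\circ|_\infty\le r'$, the resulting polynomial $\Pi$ satisfies
$$|\mathcal T-\Pi|\le Cm2^{-J/2}+(J+1)^{d+2}/m\le1.$$
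As $\zeta_*$ and $\mathcal T$ vary, the pairs $(\zeta_\circ,\Pi)$ form a deterministic family with at most $\exp(C\log^{d+3}m)$ members. Each member satisfies $\tau_1-1\le\Pi\le2HS+1$ on its cube.

Fix one member. The vector $(a_i,\vartheta_i(0))$ is uniform on $[-1,1]^{d+3}$. For fixed $\zeta$, the map $b\mapsto h$ is a translation. Consider the set
$$|\zeta-\zeta_\circ|_\infty\le r',\qquad(\Pi(\zeta)+1)^{-2\nu}\le h\le(\Pi(\zeta)-1)^{-2\nu}.$$
On it, $|a|,|w|,|\kappa|,|b|\le1/2+Cr$, so it lies in the support of the initialization. The interval for $h$ has length at least $4\nu(3HS)^{-1-2\nu}$. By (3.4), each neuron falls in this set with probability at least
$$\frac1C\,r^{d+2}(HS)^{-1-2\nu}\ge H^{-3d-9}m^{-1+\lambda}\ge m^{-1+\lambda/2}.$$
By independence, the set contains no neuron with probability at most $\exp(-m^{\lambda/2})$. A union bound over the family gives failure probability at most $1/(2m)$ for large $m$. Finally, a neuron in the set satisfies $|\zeta-\zeta_*|\le r$ and $|\tau-\Pi(\zeta)|\le1$, hence $|\tau-\mathcal T(\zeta)|\le2$. ∎

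## References

Chen, Z., Vanden-Eijnden, E. and Bruna, J. (2022). On feature learning in neural networks with global convergence guarantees. arXiv:2204.10782.

Chizat, L. (2022). Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.* 194.

Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.

Chizat, L., Colombo, M., Colombo, R. and Fernández-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.

Cohen, A., Davenport, M. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.

Gao, Y., Gu, Y. and Ng, M. (2023). Gradient descent finds the global optima of two-layer physics-informed neural networks. *ICML*.

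Gilbarg, D. and Trudinger, N. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Glasgow, M. and Bruna, J. (2026). Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.

He, D. et al. (2023). Learning physics-informed neural networks without stacked back-propagation. *AISTATS*.

Hu, Z., Yang, Z., Wang, Y., Karniadakis, G. and Kawaguchi, K. (2023). Bias-variance trade-off in physics-informed neural networks with randomized smoothing for high-dimensional PDEs. arXiv:2311.15283.

Jiang, D., Sirignano, J. and Cohen, S. (2023). Global convergence of deep Galerkin and PINNs methods for solving partial differential equations. arXiv:2305.06000.

Kellogg, O. (1928). On bounded polynomials in several variables. *Math. Z.* 27.

Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

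Kunin, D. et al. (2025). Alternating gradient flows: a theory of feature learning in two-layer neural networks. *NeurIPS*.

Luo, T., Xu, Z.-Q. J., Ma, Z. and Zhang, Y. (2021). Phase diagram for two-layer ReLU neural networks at infinite-width limit. *J. Mach. Learn. Res.* 22.

Luo, T. and Yang, H. (2020). Two-layer neural networks for partial differential equations: optimization and generalization theory. arXiv:2006.15733.

Mei, S., Montanari, A. and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS* 115.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Teubner and Wiley.

Nießen, J. and Müller, J. (2025). Non-asymptotic analysis of projected gradient descent for physics-informed neural networks. arXiv:2505.07311.

Petit, R., Poon, C. and Peyré, G. (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

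Raissi, M., Perdikaris, P. and Karniadakis, G. (2019). Physics-informed neural networks. *J. Comput. Phys.* 378.

Riedl, K., Sirignano, J. and Spiliopoulos, K. (2026). Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, G., Mousavi-Hosseini, A. and Chizat, L. (2024). Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054.

Zeng, Z. and Gu, Y. (2025). Optimization and generalization analysis for two-layer physics-informed neural networks without over-parametrization. arXiv:2507.16380.
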